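# The Number of Min-Components Needed to Represent Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended Deep Submodular Functions (EDSFs) represent every monotone set function on $n$ elements by feeding $2^n$ Deep Submodular Functions into one Min-Component. We determine how far this can be reduced when Min-Components may be placed anywhere in the network, all other neurons are free, and an error factor $\alpha$ is allowed. For monotone submodular functions, the logarithm of the worst-case number of two-input Min-Components is $n/\alpha^3$, up to factors polylogarithmic in $\alpha$ and an additive $O(\log n)$. In particular, for every constant factor, some matroid rank function needs $2^{\Omega(n)}$ Min-Components, whatever the depth, width and activations. For exact representation of all monotone set functions, we show that $2^{n/2}$ is the right number, up to a factor $O(n^{1/4})$. The main lower bound cannot be obtained by counting networks: $2n$ Min-Components already represent doubly exponentially many well-separated functions, and they represent every set function if one negative weight is allowed.

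## 1 Introduction

Submodular functions describe diminishing returns, and it is useful to represent them by neural networks that are concave in their inputs. Deep Submodular Functions (DSFs) achieve this with non-negative weights and concave activations, but they miss some monotone submodular functions (Bilmes & Bai, 2017). Hosseini et al. (2024) added a *Min-Component*, a node that outputs the least of its inputs. They call a minimum of $r$ DSFs an EDSF, and prove that $r=2^n$ suffices for every monotone set function. They identify this size as the main drawback of the architecture, and point out that they only show it to be sufficient.

There are three ways in which one might hope to do better. The DSFs could be much larger than the two-layer ones in their proof. Min-Components could be used inside the network, where their outputs can be reused. Finally, one could settle for an approximation.

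In this paper, we allow all three and charge only for two-input Min-Components. Let $M(n,\alpha)$ be the number needed to approximate every monotone submodular function on $n$ elements within a factor $\alpha$. We prove that, for absolute constants $c,C>0$,

$$
\frac{c\,n}{\alpha^3\ln (2\alpha)}\;\le\;\ln\big(n+M(n,\alpha)\big)\;\le\;C\left(\frac{n\ln^2(2\alpha)}{\alpha^3}+\ln n\right).
$$

Thus every constant factor costs $2^{\Theta(n)}$, and a factor $n^{\delta}$ with $0<\delta<1/3$ costs $\exp(n^{1-3\delta+o(1)})$.

The lower bound has to overcome the fact that inner Min-Components are very powerful. We exhibit submodular functions that need only $2n$ of them, although every EDSF representing them has $r\ge 2^n/n^{O(1)}$. Networks with few Min-Components have no short descriptions, even approximate ones. We instead replace each network by a briefly described function that errs in one direction on sparse random sets and in the other direction on denser ones.

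Section 2 contains definitions and the three results that we quote. Section 3 proves the trade-off, with two lemmas deferred to the appendices. Section 4 treats exact representation, and Section 5 discusses what remains open.

### 1.1 Related Works

The closest work is Hosseini et al. (2024), which contains no lower bound. Goemans et al. (2009) approximate every monotone submodular function within $O(\sqrt n\log n)$ by the square root of a modular function, which is a DSF. Balcan & Harvey (2018) construct matroids that rule out factors below $\tilde\Omega(n^{1/3})$ for representations with polynomially many bits; see also Badanidiyuru et al. (2012). Devanur et al. (2013) deduce the same barrier for sums of budget-additive functions, that is, for DSFs with one hidden layer. These are the best earlier bounds that we know. Our hard matroids are an instance of the Balcan–Harvey construction. We show that they remain hard for networks of unlimited description length, and that they are nearly the hardest examples for every $\alpha$.

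Exponential lower bounds are known for monotone real circuits (Pudlák, 1997), for monotone Boolean circuits testing linear span (Sheshadri, 2026), and for monotone maxout networks on real inputs (Hertrich & Stargalla, 2026). These bounds count every gate, so they do not apply when DSFs are free. Rosenbloom (1997) showed that monotone real circuits compute all slice functions in linear size, and Section 4.2 adapts his use of two opposite orderings. Applebaum et al. (2022) discuss the difficulty of proving strong lower bounds for such circuits.

Our lower bound follows the outline of the approximation method of Razborov (1985). Lemma 3.7 is similar in spirit to the edge removal lemma of Friedgut & Regev (2018), whose tower-type bounds would be too weak here. Other borrowed ideas are credited where they are used.

## 2 Background

Throughout, $S$ is a ground set with $n\ge2$ elements, and every function to be represented is normalized, meaning that $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$.

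**Definition 2.1 (Monotone Submodular Function).** A set function $f$ is monotone if $f(A\mid B)\ge0$ for all $A,B$. A monotone function is submodular if $f(A\mid B)$ is non-increasing in $B$. It is a matroid rank function if, in addition, $f(\{j\}\mid B)\in\{0,1\}$ for all $j$ and $B$.

**Definition 2.2 (Deep Submodular Function).** An *activation* is a concave non-decreasing function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. A *neuron* with inputs $y_i$ computes $\phi(\sum_i w_iy_i)+b$, where $w_i,b\ge0$. A DSF is a function computed by a finite acyclic network of neurons.

As in Hosseini et al. (2024), all weights are non-negative. On non-negative real inputs, a DSF $G$ is non-decreasing and satisfies

$$
G(\lambda y)\le\lambda G(y)\qquad\text{for all }\lambda\ge1, \tag{1}
$$

because every neuron has these two properties.

**Definition 2.3 (Order Type).** The order type of a real function $g$ on a finite set is the relation $\{(x,y):g(x)\le g(y)\}$. A set of size $k$ carries at most $k^k$ order types.

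**Definition 2.4 (Biased Measure).** We denote by $\mu_p$ the law of a random subset that contains each element independently with probability $p$.

The appendices use the following results. Here $T_\rho$ multiplies the degree-$k$ part of the $\mu_u$-biased Fourier expansion by $\rho^k$.

**Lemma 2.5 (O'Donnell, 2014, Chapter 10, General Hypercontractivity Theorem).** Let $0<u\le1/2$, $0<\kappa\le1/4$ and $0\le\rho\le u^{\kappa}/\sqrt3$. Then $\|T_\rho F\|_2\le\|F\|_{2/(1+2\kappa)}$ for all $F$, with norms taken under $\mu_u$.

**Lemma 2.6 (Ledoux & Talagrand, 1991, inequality (4.20)).** Let $V\subseteq\mathbb R^N$ be bounded, let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $\sigma_i$ be independent uniform signs. For $\lambda>0$,

$$
\mathbb E\sup_{v\in V}e^{\lambda\sum_i\sigma_i\psi(v_i)}\le\mathbb E\sup_{v\in V}e^{\lambda\sum_i\sigma_iv_i}.
$$

A class of functions *shatters* $z_1,\dots,z_d$ *with margin* $\eta$ if there are numbers $c_i$ such that, for every sign vector $\sigma$, some member $G$ satisfies $\sigma_i(G(z_i)-c_i)\ge\eta$ for all $i$.

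**Lemma 2.7 (Alon et al., 1997, Lemma 3.5).** Let $0<\zeta<1$. If a class of $[0,1]$-valued functions on $N$ points shatters at most $d$ points with margin $\zeta/4$, then it has a $\zeta$-net in the supremum norm of size $\exp(O((d+1)\ln^2(2N/\zeta)))$.

## 3 Networks with Min-Components

### 3.1 Architecture Definition

**Definition 3.1 (Min-Network).** A min-network is a finite acyclic network of neurons and Min-Components. Its value $h(A)$ is its output on the indicator vector $\mathbf 1_A$. A Min-Component with $k$ inputs costs $k-1$, and neurons cost nothing. For $\alpha\ge1$, let $M(f,\alpha)$ be the least total cost of a min-network with $f\le h\le\alpha f$. Let $M(n,\alpha)$ be the maximum of $M(f,\alpha)$ over monotone submodular $f$.

The cost equals the number of two-input Min-Components after larger ones are split. An EDSF made of $r$ DSFs has cost $r-1$. Like EDSFs, min-networks are monotone and concave on non-negative inputs. Our main result is the following.

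**Theorem 3.2.** There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $\alpha\ge1$,

$$
\exp\!\left(\frac{c\,n}{\alpha^3\ln(2\alpha)}\right)-n\;\le\;M(n,\alpha)\;\le\;11\,n^4\exp\!\left(\frac{C\,n\ln^2(2\alpha)}{\alpha^3}\right).
$$

The lower bound holds already for matroid rank functions.

We prove the two bounds in turn.

### 3.2 The Upper Bound

Fix a monotone submodular function $f$. The building block is a minimum of the affine upper bounds of Nemhauser et al. (1978).

**Lemma 3.3.** For $F,P\subseteq S$ and an integer $R\ge1$, define

$$
u_{F,P}(A)=\min_{B\subseteq P,\ |B|\le R}\Big\{f(B\mid F)+\sum_{j\in A\cap P}f(\{j\}\mid F\cup B)\Big\}.
$$

If $v=f(A\cap P\mid F)$, then $v\le u_{F,P}(A)\le v\,(1+|A\cap P|/R)$.

*Proof.* By submodularity and monotonicity, every term of the minimum is at least $f(B\cup(A\cap P)\mid F)\ge v$.

For the other inequality, start from $B=\emptyset$. While some $j\in A\cap P$ has $f(\{j\}\mid F\cup B)>v/R$, add it to $B$. Since $f(B\mid F)\le v$ throughout, there are fewer than $R$ steps. The final $B$ gives the bound. ∎

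We next handle all sets whose value is at most a given $\beta$. We cut $S$ into parts of value at most $\beta$ and pay in advance for a few random parts. Inequality (3) below is in the spirit of the sampling lemma of Karger et al. (1995).

**Lemma 3.4.** Let $a\ge1$, $t=a/\ln(ea)$, $R=\lceil n/(a^2t)\rceil$ and $\beta\ge0$. There is a random min-network $h$ of cost at most $(en/R)^R-1$ such that $h\ge f$ always, and $\mathbb E\,h(A)\le5a\beta$ whenever $f(A)\le\beta$.

*Proof.* Note that $t\ge1$ and $1\le R\le n$. Put $m=\lfloor at\rfloor$. For $i=1,\dots,m$, let $P_i$ be a largest subset of $S\setminus(P_1\cup\dots\cup P_{i-1})$ with $f(P_i)\le\beta$. It may be empty. Let $P_0$ consist of the remaining elements.

Put each $i\in\{1,\dots,m\}$ into a set $J$ independently with probability $\theta_i=\min\{1,t/i\}$, and let $F=\bigcup_{i\in J}P_i$. Define

$$
h(A)=f(F)+u_{F,P_0}(A)+\sum_{i=1}^m\min\{\beta,\,u_{F,P_i}(A)\}.
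$$

Truncation at $\beta$ is an activation. The cost of $u_{F,P}$ is the number of non-empty subsets of $P$ of size at most $R$. As the parts are disjoint, the total cost is at most $\sum_{k=1}^R\binom nk\le(en/R)^R-1$.

Write $v_i=f(A\cap P_i\mid F)$ and $n_i=|A\cap P_i|$. For $i\ge1$ we have $v_i\le f(P_i)\le\beta$. Lemma 3.3 therefore gives

$$
h(A)\ge f(F)+\sum_{i=0}^mv_i\ge f(A\cup F)\ge f(A).
$$

Now suppose that $f(A)\le\beta$. The set $A\setminus(P_1\cup\dots\cup P_{i-1})$ was a candidate for $P_i$, so $n_0+n_i+\dots+n_m\le|P_i|$. Summing over $i$ and using $n_0\le|P_0|$, we obtain

$$
(m+1)\,n_0+\sum_{i=1}^m i\,n_i\le n. \tag{2}
$$

Let $A_{<i}$ be the union of the sets $A\cap P_l$ with $l\in J$ and $l<i$, and let $v_i'=f(A\cap P_i\mid A_{<i})$. Then $v_i'\ge v_i$, and $v_i'$ is independent of the event $i\in J$. The sum $\sum_{i\in J}v_i'$ telescopes to $f(A\cap F)\le\beta$. Hence

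$$
\mathbb E\sum_{i=1}^m\theta_iv_i\le\beta. \tag{3}
$$

By Lemma 3.3 and the inequality $\min\{\beta,v+w\}\le v+\sqrt{\beta w}$,

$$
h(A)\le f(F)+\beta\Big(1+\frac{n_0}R\Big)+\sum_{i=1}^mv_i+\sum_{i=1}^m\sqrt{\frac{\beta v_in_i}R}.
$$

We bound the expectations of these four terms.

1. We have $\sum_i\theta_i\le\int_0^{at}\min\{1,t/x\}\,dx=t\ln(ea)=a$. So $\mathbb E f(F)\le a\beta$.
2. By (2), $n_0\le n/(at)\le aR$. So the second term is at most $(1+a)\beta$.
3. Every $\theta_i$ is at least $1/a$. By (3), the third term has expectation at most $a\beta$.
4. For $i\le t$ we have $P_i\subseteq F$, so $v_i=0$. For $i>t$ we have $1/\theta_i=i/t$. By Cauchy–Schwarz, the fourth term is at most $\sqrt{\beta/R}\,(\sum_i\theta_iv_i)^{1/2}(\sum_i i\,n_i/t)^{1/2}$. By (2), (3) and Jensen's inequality, its expectation is at most $\beta\sqrt{n/(tR)}\le a\beta$.

The total is at most $(4a+1)\beta\le5a\beta$. ∎

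One more Min-Component removes both the randomness and the dependence on $\beta$.

**Theorem 3.5.** For $a\ge1$, we have $M(n,20a)\le11\,n^4\exp(3n\ln^2(ea)/a^3)$.

*Proof.* Fix $\beta$ and draw $n+1$ independent networks from Lemma 3.4. By Markov's inequality, their minimum exceeds $10a\beta$ at a given $A$ with $f(A)\le\beta$ with probability at most $2^{-n-1}$. So some draw works for all such $A$. Call its minimum $h_\beta$.

Let $h$ be the minimum of $h_\beta$ over $\beta=0$ and $\beta=2^lf(\{j\})$, where $j\in S$ and $0\le l<n$. For non-empty $A$, the value $f(A)$ lies between $\max_{j\in A}f(\{j\})$ and $n$ times this number. So for every $A$, some listed $\beta$ satisfies $f(A)\le\beta\le2f(A)$. Thus $f\le h\le20af$.

The cost is at most $(n+1)(n^2+1)(en/R)^R$. Put $R_0=n\ln(ea)/a^3$, so that $R=\lceil R_0\rceil$. Then

$$
(en/R)^R\le en\,(en/R)^{R-1}\le en\,(ea^3)^{R_0}\le en\exp(3R_0\ln(ea)),
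$$

which gives the claim. ∎

This proves the upper bound of Theorem 3.2 for $\alpha\ge20$. For $\alpha<20$, it follows from the exact representation in Theorem 4.1, after enlarging $C$.

### 3.3 The Lower Bound

In this subsection, $0<p\le1/162$ and

$$
q=81p,\qquad\gamma=\frac1{4\log_2(1/p)}.
$$

A family $\mathcal C\subseteq2^S$ is *convex* if $X\subseteq Z\subseteq Y$ and $X,Y\in\mathcal C$ imply $Z\in\mathcal C$. The first lemma says that a convex family which carries mass from $\mu_p$ up to $\mu_q$ is substantially larger at an intermediate density. It is proved in Appendix A.

**Lemma 3.6.** Let $\mathcal C$ be convex. Let $\pi$ be a non-negative measure of total mass $\delta$ on pairs $X\subseteq Y$ of members of $\mathcal C$. If the two marginals of $\pi$ are pointwise at most $\mu_p$ and $\mu_q$, respectively, then $\mu_{21p}(\mathcal C)\ge\delta^{1-\gamma}$.

We use it to round any monotone function to few values, upwards on most sparse sets and downwards on most dense sets.

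**Lemma 3.7.** Let $g:2^S\to\mathbb R$ be monotone and let $L\ge1$ be an integer. There is a monotone function $\hat g$ that takes at most $L+1$ values, all of them values of $g$, with

$$
\mu_p(\hat g<g)+\mu_q(\hat g>g)\le L^{-\gamma}.
$$

It can be chosen so that the order type of $g$ determines the order type of $\hat g$ and the families $\{\hat g<g\}$ and $\{\hat g>g\}$.

*Proof.* For $l=1,\dots,L$, let $c_l$ be the least value of $g$ with $\mu_{21p}(g\le c_l)\ge l/L$. Then $c_L=\max g$. Put $c_0=-\infty$. Each family $\mathcal C_l=\{c_{l-1}<g<c_l\}$ is convex and satisfies $\mu_{21p}(\mathcal C_l)\le1/L$.

Form a bipartite graph on two copies of $2^S$, with vertex weights $\mu_p$ on the left and $\mu_q$ on the right. Join $X$ to $Y$ if $X\subseteq Y$ and both lie in the same $\mathcal C_l$.

Consider any fractional matching with the vertex weights as capacities. By Lemma 3.6, its mass inside each $\mathcal C_l$ is at most $L^{-1/(1-\gamma)}\le L^{-1-\gamma}$, so its total mass is at most $L^{-\gamma}$. By the max-flow min-cut theorem, there is a vertex cover $(\mathcal D_1,\mathcal D_2)$ with $\mu_p(\mathcal D_1)+\mu_q(\mathcal D_2)\le L^{-\gamma}$. Fix one such cover for each graph.

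Let $g^+(X)$ be the least $c_l$ that is at least $g(X)$, and define

$$
\hat g(Z)=\max\big(\{g(\emptyset)\}\cup\{g^+(X):X\subseteq Z,\ X\notin\mathcal D_1\}\big).
$$

This function is monotone, takes at most $L+1$ values, and is at least $g$ outside $\mathcal D_1$.

If $\hat g(Y)>g(Y)$, then some $X\subseteq Y$ outside $\mathcal D_1$ has $g(X)\le g(Y)<g^+(X)$. The pair $(X,Y)$ is then an edge, so $Y\in\mathcal D_2$. Finally, the construction uses only comparisons between values of $g$, which gives the last assertion. ∎

The next lemma controls the free parts of the network. Its bound does not depend on their depth, width, weights or activations. It is proved in Appendix B.

**Lemma 3.8.** For $m\ge2$ and $0<\varepsilon\le1$, there is a list of $\exp((m/\varepsilon)^{O(1)})$ order types on $\{0,1\}^m$ with the following property. For every DSF $H$ on $\{0,1\}^m$, some monotone function $H'$ with $H\le H'\le(1+\varepsilon)H$ has its order type in the list.

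We now apply these two lemmas along a network. The conclusion is that a cheap network which is large on most sparse sets is large on *every* member of one of a few big families.

**Lemma 3.9.** For every integer $s\ge0$, there is a collection $\mathbb T$ of at most $\exp((n+s)^{O(1/\gamma)})$ families $\mathcal T\subseteq2^S$, each with $\mu_q(\mathcal T)\ge1/2$, such that the following holds. If $h$ is a min-network of cost at most $s$, $K>0$, and $\mu_p(h\ge K)\ge3/4$, then $h\ge K/3$ throughout some $\mathcal T\in\mathbb T$.

*Proof.* After splitting Min-Components and adding unused ones, we may assume that there are exactly $s$, each with two inputs. The network is then a sequence of $\ell=3s+1$ set functions

$$
g_i(A)=G_i(\mathbf 1_A,g_1(A),\dots,g_{i-1}(A)),\qquad g_\ell=h.
$$

If $3$ divides $i$, then $G_i$ returns $\min\{g_{i-2},g_{i-1}\}$. Otherwise $G_i$ is a DSF. In both cases, $G_i$ is non-decreasing and satisfies (1). Put

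$$
\varepsilon=1/\ell,\qquad L=\lceil(4\ell)^{1/\gamma}\rceil,\qquad m=n+\ell L.
$$

We define non-negative monotone set functions $g_i'$ and $\hat g_i$ in order. The function $\hat g_i$ is always obtained from $g_i'$ by Lemma 3.7. There are two cases for $g_i'$.

1. If $3$ divides $i$, let $g_i'=\min\{\hat g_{i-2},\hat g_{i-1}\}$. Given the order types of the earlier $\hat g_j$, the order type of $g_i'$ is determined by an order type on at most $(L+1)^2$ pairs of levels.

2. Otherwise, write each earlier $\hat g_j$ as its least value plus a non-negative combination of the indicators of its at most $L$ proper non-empty upper level sets. Let $z(A)\in\{0,1\}^m$ list $\mathbf 1_A$ and all these indicators, padded with zeros. The map $z$ is monotone and is determined by the earlier order types. Moreover,
$$G_i(\mathbf 1_A,\hat g_1(A),\dots,\hat g_{i-1}(A))=H(z(A))$$
for a DSF $H$. Let $g_i'=H'\circ z$, with $H'$ from Lemma 3.8.

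At each step, the order type of $g_i'$ has $\exp((m/\varepsilon)^{O(1)})$ possibilities, given the earlier ones. Over all networks, the whole sequence of order types therefore has at most $\exp((n+s)^{O(1/\gamma)})$ possibilities. This sequence determines the families

$$
\mathcal E^-=\bigcup_i\{\hat g_i<g_i'\},\qquad\mathcal E^+=\bigcup_i\{\hat g_i>g_i'\},
$$

which satisfy $\mu_p(\mathcal E^-)+\mu_q(\mathcal E^+)\le\ell L^{-\gamma}\le1/4$.

Outside $\mathcal E^-$, induction and monotonicity give $\hat g_i\ge g_i$ for all $i$. Outside $\mathcal E^+$, induction and (1) give

$$
\hat g_i\le(1+\varepsilon)\,G_i(\mathbf 1_A,\hat g_1,\dots,\hat g_{i-1})\le(1+\varepsilon)^ig_i,
$$

so $\hat g_\ell\le3h$ there.

Let $\mathcal U=\{\hat g_\ell\ge K\}$. Given the order types, there are at most $L+2$ possibilities for $\mathcal U$. Since $\mathcal U$ is closed under taking supersets,

$$
\mu_q(\mathcal U)\ge\mu_p(\mathcal U)\ge3/4-\mu_p(\mathcal E^-).
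$$

Hence $\mathcal T=\mathcal U\setminus\mathcal E^+$ has $\mu_q(\mathcal T)\ge1/2$, and $h\ge K/3$ on $\mathcal T$. Let $\mathbb T$ consist of all families that arise in this way. ∎

It remains to find a matroid whose rank is large on most sparse sets and small on many random dense sets. We use the construction of Balcan & Harvey (2018), with a direct proof for our parameters. Given $\alpha\ge1$, set

$$
\tau=8\lceil\alpha\rceil,\quad b=\Big\lfloor\frac{n}{10^6\tau^3}\Big\rfloor,\quad K=\frac{b\tau}2,\quad p=\frac{2b\tau}n,\quad N=\lfloor e^{b/10}\rfloor.
$$

When $b\ge1$, we have $10^{-6}\tau^{-2}\le p\le2\cdot10^{-6}\tau^{-2}$. In particular, $p\le1/162$ and $1/\gamma=O(\ln(2\alpha))$.

**Lemma 3.10.** Suppose that $b\ge20$, and draw $Y_1,\dots,Y_N$ independently from $\mu_q$. With probability at least $1/2$, there is a matroid rank function $f$ with $\mu_p(f=K)\ge3/4$ and $f(Y_j)\le b$ for all $j$.

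*Proof.* For $J\subseteq\{1,\dots,N\}$, let $Y(J)=\bigcup_{j\in J}Y_j$ and $\omega(J)=\sum_{j\in J}|Y_j|-|Y(J)|$. Define

$$
\Phi(A,J)=|A\cup Y(J)|-\sum_{j\in J}(|Y_j|-b)=|A\setminus Y(J)|+b|J|-\omega(J),
$$

$$
f(A)=\min\Big\{K,\ \min_{|J|\le\tau}\Phi(A,J)\Big\}.
$$

Then $f(Y_j)\le\Phi(Y_j,\{j\})=b$.

We first bound the overlaps $\omega(J)$. For $|J|=k\le2\tau$, each element of $S$ contributes an independent copy of $\max\{\mathrm{Bin}(k,q)-1,0\}$ to $\omega(J)$. Hence

$$
\mathbb E\,2^{\omega(J)}=\Big(\frac{(1+q)^k+(1-q)^k}2\Big)^n\le\cosh(kq)^n\le e^{kn\tau q^2}\le e^{0.027bk}.
$$

The probability that some $J$ of size $k$ has $\omega(J)>bk/2$ is thus at most $N^ke^{0.027bk}2^{-bk/2}\le e^{-bk/5}$. Except with probability $2e^{-b/5}$, we therefore have

$$
\Phi(A,J)\ge|A\setminus Y(J)|+b|J|/2\qquad\text{for all }A\text{ and all }|J|\le2\tau. \tag{4}
$$

Assume (4). Then $f(\emptyset)=0$, and $f(A)\le\Phi(A,J)$ holds for all $|J|\le2\tau$. Adding an element raises $f$ by $0$ or $1$. We check that $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$.

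If $f(A)$ or $f(B)$ equals $K$, this follows from monotonicity. Otherwise, $f(A)=\Phi(A,I)$ and $f(B)=\Phi(B,J)$ with $|I|,|J|\le\tau$. As a function of the pair $(A,J)$, $\Phi$ is a coverage function minus a modular function, so it is submodular. Therefore

$$
f(A)+f(B)\ge\Phi(A\cup B,I\cup J)+\Phi(A\cap B,I\cap J)\ge f(A\cup B)+f(A\cap B).
$$

So $f$ is a matroid rank function.

Finally, draw $X$ from $\mu_p$, independently of the $Y_j$. For fixed $J$ with $|J|\le\tau$, the variable $|X\setminus Y(J)|$ is binomial with mean at least $pn(1-\tau q)\ge b\tau=2K$. By the Chernoff bound, it is below $K$ with probability at most $e^{-b\tau/8}$.

Call $X$ *bad* if this happens for some $|J|\le\tau$. It suffices to consider the at most $N^\tau$ non-empty sets $J$, so $X$ is bad with probability at most $e^{-b\tau/40}\le e^{-b/5}$. By Markov's inequality, the bad sets have $\mu_p$-measure at most $1/4$, except with probability $4e^{-b/5}$ over the $Y_j$. Under (4), every other set has rank $K$. The total failure probability is at most $6e^{-b/5}<1/2$. ∎

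**Theorem 3.11.** There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\alpha\ge1$, some matroid rank function $f$ satisfies

$$
n+M(f,\alpha)\ge\exp\!\left(\frac{c\,n}{\alpha^3\ln(2\alpha)}\right).
$$

*Proof.* If $b<20$, then $n/\alpha^3$ is bounded by an absolute constant, and the claim holds for small $c$ because $n\ge2$.

Otherwise, let $s$ be the maximum of $M(f,\alpha)$ over matroid rank functions on $S$. Take $\mathbb T$ from Lemma 3.9, and then draw $Y_1,\dots,Y_N$.

With probability at least $1/2$, Lemma 3.10 provides a function $f$. Take a network $h$ of cost at most $s$ with $f\le h\le\alpha f$. Then $\mu_p(h\ge K)\ge3/4$, so $h\ge K/3$ on some $\mathcal T\in\mathbb T$. On the other hand, $h(Y_j)\le\alpha b<K/3$ for every $j$. So $\mathcal T$ contains none of the $Y_j$.

A fixed member of $\mathbb T$ misses all the $Y_j$ with probability at most $2^{-N}$. It follows that $|\mathbb T|\ge2^{N-1}$, and hence

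$$
(n+s)^{O(1/\gamma)}\ge(N-1)\ln2\ge e^{b/20}.
$$

Since $b=\Omega(n/\alpha^3)$ and $1/\gamma=O(\ln(2\alpha))$, the claim follows. ∎

This completes the proof of Theorem 3.2.

## 4 Exact Representation

### 4.1 Monotone Set Functions

Inner Min-Components reduce the cost of representing all monotone functions from $2^n$ to about its square root, and no further. The argument parallels the one for multiplicative complexity in Boyar et al. (2000).

**Theorem 4.1.** Every monotone set function has $M(f,1)\le2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}$. Some monotone set function has

$$
M(f,1)\ge\sqrt{\tfrac12\tbinom n{\lfloor n/2\rfloor}}-n-1=\Omega(2^{n/2}/n^{1/4}).
$$

*Proof.* Split $S$ into halves $S_1$ and $S_2$. Compute the indicators $z_T=\mathbf 1[T\subseteq A]$ for all $T\subseteq S_2$, using at most one Min-Component for each.

For $B\subseteq S_1$, let $h_B(A)=f(B\cup(A\cap S_2))$. If $0=c_0<c_1<\cdots$ are the values of $f$, then

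$$
h_B=\sum_{l\ge1}(c_l-c_{l-1})\min\Big\{1,\sum_{T:\,f(B\cup T)\ge c_l}z_T\Big\},
$$

which is a DSF of the $z_T$. By monotonicity,

$$
f(A)=\min_{B\subseteq S_1}\big\{h_B(A)+f(S)\,|(A\cap S_1)\setminus B|\big\}.
$$

This proves the upper bound.

For the lower bound, note that an activation is either identically zero or positive on $(0,\infty)$. So the event that a DSF is positive is either always true or a disjunction of events that certain inputs are positive. A network of cost $s$ consists of $s$ two-input minima and $2s+1$ DSFs, each with at most $n+s$ inputs. Its support $\{h>0\}$ therefore has at most $2^{(2s+1)(n+s+1)}$ possibilities. The subfamilies of the middle layer generate $2^{\binom n{\lfloor n/2\rfloor}}$ distinct supports of monotone functions. Comparing the two counts gives the bound. ∎

### 4.2 Graded Functions

Call $f$ *graded* if $f(A)<f(B)$ whenever $|A|<|B|$. The order of its values on sets of equal size is unrestricted.

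**Theorem 4.2.** Every graded function has $M(f,1)\le2n$.

*Proof.* We use two operations.

First, let $y$ be a node with largest value $y_{\max}$, let $x_j$ be an input, and let $\lambda\ge1$. One Min-Component computes

$$
\min\{\lambda y,\ y+\lambda y_{\max}x_j\}=y\,\lambda^{x_j}.
$$

Second, take integers $e_1<\dots<e_k$ and reals $0<v_1<\dots<v_k$. For all large $\Lambda$, some activation maps each $\Lambda^{e_i}$ to $v_i$. Indeed, interpolate linearly from the origin, and continue with a constant. Each interval is at least $\Lambda-1$ times as long as the previous one, so the slopes decrease once $\Lambda$ is large.

Let $S=\{1,\dots,n\}$, $D=2^n$ and $u(A)=\sum_{j\in A}2^{j-1}$. Let $\chi(A)<D$ count the sets $B$ with $|B|=|A|$ and $f(B)<f(A)$.

On non-empty sets, $f$ is a positive, strictly increasing function of $D^2|A|+\chi(A)$. Also, $Du(A)+\chi(A)$ is a strictly increasing function of $u(A)$. We can therefore choose first $\beta>1$ and then $\Lambda>1$, together with activations satisfying

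$$
\phi_2\big(\beta^{D^2|A|+\chi(A)}\big)=f(A),\qquad\phi_1\big(\Lambda^{u(A)}\big)=\beta^{Du(A)+\chi(A)}\qquad(A\ne\emptyset).
$$

Start from the neuron $\min\{1,|A|\}$. Multiply it by $\Lambda^{2^{j-1}x_j}$ for each $j$, and apply $\phi_1$. Multiply the result by $\beta^{(D^2-D2^{j-1})x_j}$ for each $j$, and apply $\phi_2$. The output is $f(A)$ for $A\ne\emptyset$, and it is $0$ for $A=\emptyset$. ∎

This theorem explains why Theorem 3.11 does not follow from counting. For $\chi:2^S\setminus\{\emptyset\}\to\{0,1\}$, the functions $(2\alpha)^{2|A|+\chi(A)}$ are all graded, and any two of them differ somewhere by a factor $2\alpha$.

It also shows that the sign condition cannot be dropped. For any normalized set function $f$, the function $f(A)+\lambda|A|$ is graded when $\lambda$ is large. So $2n$ Min-Components represent every set function if $\lambda|A|$ may be subtracted at the output, as the signed modular term of Bilmes & Bai (2017) would permit.

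Finally, it separates min-networks from EDSFs on submodular functions.

**Corollary 4.3.** There is a monotone submodular function with $M(f,1)\le2n$ for which every exact EDSF representation uses at least $2^n/n^{O(1)}$ DSFs.

*Proof.* Let $\psi(k)=3nk-k^2$. For $\chi:2^S\to\{0,1\}$ with $\chi(\emptyset)=0$, put $f_\chi(A)=\psi(|A|)+\chi(A)$. On $\{0,\dots,n\}$, the increments of $\psi$ exceed $1$ and its second differences equal $-2$. So $f_\chi$ is graded and submodular, and $f_\chi\le3n^2$.

Suppose that every $f_\chi$ is a minimum of $r$ DSFs $H_i$. Take $H_i'$ from Lemma 3.8 with $\varepsilon=1/(4n^2)$. Then $\chi(A)=1$ exactly when $H_i'(A)\ge\psi(|A|)+1$ for all $i$. Thus $\chi$ is determined by the $r$ order types and by $n$ upper level sets of each. An order type has at most $2^n+1$ upper level sets, so $\exp(rn^{O(1)})\ge2^{2^n-1}$. ∎

## 5 Discussion

The networks of Theorem 3.5 make no essential use of free neurons. They are minima of sums of minima of affine functions, and their total size obeys the same bound up to a polynomial factor. So, in the worst case over submodular functions, unlimited depth and arbitrary activations do not improve the exponent $n/\alpha^3$ beyond logarithmic factors. At the polynomial end of the trade-off, the factor $O((n\ln n)^{1/3})$ is achievable and the factor $o(n^{1/3}/\ln^{2/3}n)$ is not.

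Lemma 3.9 uses only that the minimum has two inputs, is non-negative and non-decreasing, and satisfies (1). The lower bound therefore survives if other such gates, for example maxima and geometric means, are added at unit cost.

These results are consistent with the experiments of Hosseini et al. (2024), in which 64 DSFs were enough. Their targets are coverage functions, including the modified cut function, which is twice the number of edges meeting a set. Coverage functions have cost zero.

Several questions remain open.

1. The exponents in Theorem 3.2 differ by a factor $O(\ln^3(2\alpha))$. For exact representation of submodular functions, we know only that the cost lies between $2^{\Omega(n)}$ and $O(2^{n/2})$.
2. Our construction uses two layers of Min-Components. We do not know whether a single Min-Component at the output achieves the same trade-off.
3. Both bounds are existence statements. The hard matroids are random, and we give no efficient method for finding the parts in Lemma 3.4.

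## 6 Conclusions

We measured a network by the one ingredient that EDSFs add to DSFs. Moving Min-Components inside the network saves a square root for general monotone functions, and an exponential factor for some submodular functions. It does not remove the exponential cost of representing all monotone submodular functions. At error factor $\alpha$, the logarithm of that cost is $n/\alpha^3$, up to logarithmic terms.

## Broader Impact

The results are mathematical limits on a class of models, and we foresee no direct societal effect.

## A Details of the Proof of Lemma 3.6

We interpolate between the two marginals using a law of least relative entropy. Such laws are known as Schrödinger bridges, and the convexity of entropy along them (Conforti, 2019; Samson, 2022) motivates the argument. We write $D(\cdot\|\cdot)$ for relative entropy.

**An entropy inequality.** Let $0<u<v<1$ with $u\le1/2$. Give the elements of a finite set independent uniform labels in $[0,1]$. Let $\mu_{u,v}$ be the joint law of the sets $X\subseteq Y$ of elements with labels at most $u$ and at most $v$. Suppose that $0<\kappa\le1/4$ and

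$$
\rho^2:=\frac{u(1-v)}{v(1-u)}\le\frac{u^{2\kappa}}3.
$$

Then every law $\nu$ on pairs $X\subseteq Y$ satisfies

$$
D(\nu\|\mu_{u,v})\ge(\tfrac12+\kappa)\,D(\nu_X\|\mu_u)+\tfrac12D(\nu_Y\|\mu_v). \tag{5}
$$

To see this, put $F=(\nu_X/\mu_u)^{1/2+\kappa}$ and $G=(\nu_Y/\mu_v)^{1/2}$. Under $\mu_{u,v}$, corresponding coordinates of $X$ and $Y$ have correlation $\rho$. Conditioning on $Y$ therefore sends each normalized degree-$k$ character of $\mu_u$ to $\rho^k$ times the corresponding character of $\mu_v$. By Cauchy–Schwarz and Lemma 2.5,

$$
\mathbb E_{\mu_{u,v}}[F(X)G(Y)]\le\|T_\rho F\|_2\,\|G\|_2\le1.
$$

Jensen's inequality gives $\mathbb E_\nu\ln(FG)-D(\nu\|\mu_{u,v})\le\ln\mathbb E_{\mu_{u,v}}[FG]\le0$, which is (5).

**The interpolation.** We may assume that $\delta>0$. Let $\mu$ be the law of the chain $X\subseteq Z\subseteq Y$ of elements with labels at most $p$, $21p$ and $81p$. It has two properties:

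- $X$ and $Y$ are independent given $Z$.
- Given $X$ and $Y$, the set $Z$ is distributed as $X\cup(Y\cap W)$, where $W\sim\mu_{1/4}$ is independent.

Consider the laws on chains $X\subseteq Z\subseteq Y$ whose $X$-marginal and $Y$-marginal are those of $\pi/\delta$. They form a non-empty compact set. Let $\nu$ minimize $D(\nu\|\mu)$ over it.

Write $D_X$, $D_{XZ}$ and so on for the relative entropies between the corresponding marginals of $\nu$ and $\mu$. Write $D_{Z|X}=D_{XZ}-D_X$, and similarly for other pairs. The hypothesis on $\pi$ gives $D_X,D_Y\le\ln(1/\delta)$. Convexity of $\mathcal C$ forces $Z\in\mathcal C$ under $\nu$, so

$$
D_Z\ge\ln\frac1{\mu_{21p}(\mathcal C)}. \tag{6}
$$

Minimality has two consequences. First, $Z$ has the same conditional law given $(X,Y)$ under $\nu$ as under $\mu$. Otherwise, substituting the conditional law of $\mu$ would lower the relative entropy. In particular, $D(\nu\|\mu)=D_{XY}$.

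Second, the law $\nu(X,Z)\nu(Z,Y)/\nu(Z)$ is a competitor, and its relative entropy is $D_{XZ}+D_{ZY}-D_Z$. Hence

$$
D_Z\le D_X+D_{Z|X}+D_Y+D_{Z|Y}-D_{XY}. \tag{7}
$$

**Three estimates.**

1. Condition on $X$. Under $\mu$, the coordinates of $Y$ are then independent. By the chain rule, $D_{Y|X}=\sum_jd_j$, where $d_j$ is the expected relative entropy of coordinate $j$ of $Y$ given $X$ and all earlier coordinates. By convexity, conditioning on fewer earlier coordinates cannot increase this term. So, for fixed $W$, the conditional relative entropy of $Y\cap W$ is at most $\sum_{j\in W}d_j$. Under both laws, $Z$ is obtained as $X\cup(Y\cap W)$. Averaging over $W$ and applying data processing gives
$$D_{Z|X}\le\tfrac14(D_{XY}-D_X).$$

2. Condition on $Y$. Under $\mu$, the pair $(X,Z)$ then has law $\mu_{1/81,\,21/81}$ on the ground set $Y$. Here $\rho^2=1/28\le1/27$, so (5) applies with $\kappa=1/4$. The conditional relative entropy of $(X,Z)$ given $Y$ is $D(\nu\|\mu)-D_Y=D_{X|Y}$. Thus $D_{X|Y}\ge\frac34D_{X|Y}+\frac12D_{Z|Y}$, that is,
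$$D_{Z|Y}\le\tfrac12(D_{XY}-D_Y).$$

3. Take $(u,v)=(p,81p)$ and $\kappa=4\gamma\le1/4$. Then $\rho^2\le1/81$ and $p^{2\kappa}/3=1/12$, so (5) gives
$$D_{XY}\ge(\tfrac12+4\gamma)D_X+\tfrac12D_Y.$$

Substituting these estimates into (7), we obtain

$$
D_Z\le\tfrac34D_X+\tfrac12D_Y-\tfrac14D_{XY}\le(\tfrac58-\gamma)D_X+\tfrac38D_Y\le(1-\gamma)\ln(1/\delta).
$$

Together with (6), this proves Lemma 3.6. ∎

## B Details of the Proof of Lemma 3.8

Biases can be treated as weights on one extra input that is later fixed to $1$, so we assume that there are none. Each activation is evaluated at finitely many points. On these points, it agrees with a non-negative combination of truncations $y\mapsto\min\{y,c\}$. After unfolding the network into a tree, $H$ is a formula built from the variables by non-negative combinations and truncations.

Let $\mathcal F$ be the smallest class of functions on $\{0,1\}^m$ that contains $0,x_1,\dots,x_m$ and is closed under convex combinations and under truncation at levels in $[0,1]$. Let $\mathbf e_j$ denote the $j$-th unit vector.

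**Step 1: Normalization.** We claim that $H=WG$ with $G\in\mathcal F$ and $W=\sum_jH(\mathbf e_j)$.

Call a formula *clean* if no truncation changes its argument at any $\mathbf e_j$. We show by induction that every formula agrees on $\{0,1\}^m$ with a clean one. The only case to check is $\min\{H_0,c\}$ with $H_0$ clean.

For each $j$ with $H_0(\mathbf e_j)>c$, multiply every leaf $x_j$ of $H_0$ by $c/H_0(\mathbf e_j)$. The resulting formula $H_1$ is clean, and $H_1(\mathbf e_j)=\min\{H_0(\mathbf e_j),c\}$ for all $j$. If some rescaled variable equals $1$, then both $H_0$ and $H_1$ are at least $c$. Otherwise they are equal. So $\min\{H_1,c\}$ is an equivalent clean formula.

In a clean formula, let $W_v$ be the sum of the values of node $v$ at the unit vectors. This quantity is linear under combinations and unchanged by truncations. Nodes with $W_v=0$ vanish identically. Dividing every other node by $W_v$ makes all combinations convex, which proves the claim.

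**Step 2: Reducing the depth.** Let $k\ge2$ be an integer and $\eta=1/k$. Define

$$
\mathcal F_0=\mathrm{conv}\{0,x_1,\dots,x_m\},\qquad\mathcal F_{d+1}=\mathrm{conv}\big\{\min\{G,l\eta\}:G\in\mathcal F_d,\ 1\le l\le k\big\}.
$$

These classes increase with $d$. We claim that every $G\in\mathcal F$ is within $2\eta$ of a member of $\mathcal F_{k^2}$.

Write $G$ as a tree whose internal nodes compute $V_v=\min\{b_v,\sum_w\pi_{vw}V_w\}$, where $\pi_{v\cdot}$ is a probability distribution on the children of $v$. By monotonicity, we may take $b_v=V_v(\mathbf 1)$. Define $b_v=V_v(\mathbf 1)$ at the leaves too.

Put $\delta_v=\sum_w\pi_{vw}b_w-b_v\ge0$, and let $a_v$ be the sum of $\delta_u$ over the strict ancestors $u$ of $v$. Let $s_v\in(0,\eta]$ be the distance from $a_v$ to the next larger multiple of $\eta$. Keep the truncation at $v$ if $\delta_v\ge s_v$, and delete it otherwise.

We show, from the leaves upwards, that the new values $V_v'$ satisfy

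$$
V_v'(\mathbf 1)\le b_v+s_v,\qquad V_v\le V_v'\le V_v+\eta.
$$

This is immediate at leaves and at nodes whose truncation is kept. At any other node, the children have $s_w=s_v-\delta_v$, so $V_v'(\mathbf 1)\le\sum_w\pi_{vw}(b_w+s_w)=b_v+s_v$. If $V_v(x)=b_v$, then $V_v'(x)\le V_v'(\mathbf 1)\le V_v(x)+\eta$. Otherwise $V_v(x)$ is the average of its children, and induction applies.

Next, round each kept level up to a positive multiple of $\eta$. By induction, this raises every node by at most $\eta$.

Finally, walk from the root to a leaf according to $\pi$. Along this walk, $b_v-a_v$ is a martingale, so $\mathbb E\,a_{\mathrm{leaf}}\le1$. The walk meets at most $a_{\mathrm{leaf}}/\eta$ kept truncations. It therefore meets more than $k^2$ of them with probability at most $\eta$.

On every path, replace the node carrying the $(k^2+1)$-st kept truncation by $0$. All values lie in $[0,1]$, and any remaining node decreases by at most the average decrease of its children. So the root decreases by at most $\eta$. The result lies in $\mathcal F_{k^2}$ and is within $2\eta$ of $G$.

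**Step 3: A small net.** We use exponential moments as in Golowich et al. (2018). Suppose that $\mathcal F$ shatters $z_1,\dots,z_N$ with margin $3\eta$, and put

$$
\Psi_d=\mathbb E_\sigma\sup_{G\in\mathcal F_d}\exp\Big(\eta\sum_i\sigma_iG(z_i)\Big).
$$

Taking a convex hull does not change the supremum. Hence $\Psi_0\le(m+1)e^{\eta^2N/2}$. Summing over the $k$ truncation levels and applying Lemma 2.6 gives $\Psi_{d+1}\le k\Psi_d$.

By Step 2, $\mathcal F_{k^2}$ shatters the same points with margin $\eta$. Jensen's inequality then gives $\Psi_{k^2}\ge e^{\eta^2N}$. Therefore

$$
N\le2k^2\big(\ln(m+1)+k^2\ln k\big).
$$

Put $\zeta=\varepsilon/(3m)$ and $k=\lceil12/\zeta\rceil$. Lemma 2.7, applied on all $2^m$ points, gives a $\zeta$-net of $\mathcal F$ of size $\exp((m/\varepsilon)^{O(1)})$. Add $\zeta$ to each member and round up to multiples of $\zeta$. We obtain a family $\mathcal G$ of at most the same size such that each $G\in\mathcal F$ has some $G'\in\mathcal G$ with $G\le G'\le G+3\zeta$.

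**Step 4: Multiplicative error.** Order the variables so that $H(\mathbf e_1)\le\dots\le H(\mathbf e_m)$. By Step 1, setting the variables after $j$ to zero turns $H$ into $W_jG_j$, with $G_j\in\mathcal F$ and $W_j\le mH(\mathbf e_j)$.

Let $H''(0)=0$. If the last non-zero coordinate of $z$ is $j$, let $H''(z)=W_jG_j'(z)$. For such $z$ we have $H(z)\ge H(\mathbf e_j)$, so

$$
H(z)\le H''(z)\le H(z)+3\zeta mH(\mathbf e_j)\le(1+\varepsilon)H(z).
$$

The order type of $H''$ is determined by three pieces of data:

- the ordering of the variables;
- the functions $G_1',\dots,G_m'\in\mathcal G$;
- the order type of the $O(m/\zeta)$ numbers $W_j\,l$, where $1\le j\le m$ and $l$ is an integer with $0\le l\le1/\zeta+3$.

There are $\exp((m/\varepsilon)^{O(1)})$ possibilities in all.

The function $H'(z)=\max_{z'\le z}H''(z')$ is monotone, and its order type is determined by that of $H''$. Since $H$ is monotone, $H\le H'\le(1+\varepsilon)H$. This proves Lemma 3.8. ∎
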